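# Codon optimization with GC-content windows: a dichotomy on the host

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic gene should use the codons preferred by its host, but the number of G and C bases in each window of the sequence must often stay within given bounds. This requirement forbids exponentially many long motifs, yet adds just one constraint per window to the 0-1 model of Arbib et al. (2020). We determine how far this advantage of integer over dynamic programming goes, for the standard genetic code, a fixed codon usage table and a window length ℓ given in input. For windows of whole codons, two inequalities on the codons of *Leucine* and *Arginine* settle the question. If both hold, as in the yeast table we use, the linear relaxation is exact and the problem is polynomial. If either fails, as in our *E. coli* and human tables, the problem is NP-hard, and time exponential in ℓ is necessary under the Exponential Time Hypothesis. Under further conditions, met by those two tables, a single upper bound at any fixed rational GC fraction in (1/3, 2/3) is already hard. For every host, an ideal formulation may need $2^{\Omega(\ell)}$ inequalities. On the other hand, a tolerance of one base per window suffices to reach the optimal codon adaptation index in polynomial time.

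*Keywords:* Codon Optimization, GC Content, Integer Linear Programming, Complexity Dichotomy

## 1. Introduction

Most amino acids can be encoded by several codons, and codon optimization exploits this freedom to adapt a gene to its host. The usual goal is a large *Codon Adaptation Index* (CAI; Sharp and Li, 1987), subject to conditions on the base sequence. Condon and Thachuk (2012) control given lists of motifs by a dynamic program (DP) that is exponential in motif length. Arbib et al. (2020) replace it by a compact integer program (IP) whose running time, in their tests, is insensitive to that length. They trace part of this behavior to totally unimodular submatrices, and propose the model as a basis for richer requirements.

When motifs are listed one by one, length is not a real obstacle: the automaton of Aho and Corasick (1975) gives a polynomial DP (see Zhou et al., 2013; Lin and Yu, 2026). The two approaches part ways on families of long motifs that are too large to list but have a short linear description. A basic example is local GC content, which Arbib et al. mention among the features that a commercial tool only checks afterwards, and which other software treats by local search (Zulkower and Rosser, 2020). Bounding the GC content of all windows of ℓ codons gives the DP exponentially many states. In the IP it takes one row per window, and the rows involve consecutive positions. One may therefore hope that total unimodularity removes the exponential altogether.

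In this paper we show that the answer depends on the host. Call a host *concave* if it satisfies inequalities (1) and (2) below. For windows of whole codons we prove the following.

1. For a concave host the linear relaxation is exact (Theorem 4.2). For every other host the problem is NP-hard, and has no $2^{o(\ell)}\mathrm{poly}(n)$ algorithm for proteins of length $n$ unless the Exponential Time Hypothesis (ETH) fails (Theorem 5.4). The DP is then optimal up to the constant in the exponent.
2. That reduction uses a narrow range of admissible GC contents. Under additional conditions on the table, hardness persists for ranges such as 40–60%, and for an upper bound alone (Theorem 5.6).
3. For some concave hosts, including our yeast table, forbidding the single site GAATTC makes the problem NP-hard (Corollary 5.5).
4. Regardless of the host, and with no complexity assumption, ideal formulations need $2^{\Omega(\ell)}$ inequalities in the worst case (Theorem 5.7).
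5. For every host, one can reach the optimal CAI in polynomial time if each bound may be missed by one base (Theorem 4.3).

The lower bounds also hold for windows that slide base by base. In that setting we prove polynomiality under a stronger condition than concavity, so the classification is not complete.

To our knowledge the complexity of this problem has not been determined before. Window sums of 0-1 variables are well understood through total unimodularity (Maher et al., 2008), and the polynomial case builds on this. The closest hardness results concern the packing of intervals with sizes in {1, 2, 3} (Bonsma et al., 2014; Folwarczný and Sgall, 2017). There, the reduction chooses the interval lengths and the profits or profit model. Here all intervals have the same length, and sizes and profits are dictated by the genetic code and the host. For Theorem 5.6 we overcome this by building small Lagrangian multipliers out of three fixed profits, using Baker's bound on linear forms in logarithms.

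Section 2 states the problem and Section 3 gives its 0-1 formulation. Section 4 contains the positive results, Section 5 the lower bounds and Section 6 the conclusions. Two constructions are detailed in the Appendix, Section 7.

## 2. Basics of GC-content control

### 2.1. GC counts and concave hosts

A *host* is a fixed table of positive rational fitness numbers $\tau_c$, one per codon. An encoding $\sigma=c_1\dots c_n$ of a protein $\pi=\pi_1\dots\pi_n$ has *weight*

$$W(\sigma)=\sum_{k=1}^n\log\tau_{c_k}=n\log CAI(\sigma).$$

The *GC count* $g(c)$ of a codon is the number of its bases equal to G or C. Table 1 lists the counts available to each amino acid.

**Table 1.** GC counts in the standard genetic code.

| Counts | Amino acids |
|---|---|
| 1 | Met (ATG) |
| 2 | Trp (TGG) |
| 0, 1 | Phe, Tyr, Asn, Lys, Ile, *stop* |
| 1, 2 | Val, His, Gln, Asp, Glu, Thr, Cys, Ser |
| 2, 3 | Pro, Ala, Gly |
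| 0, 1, 2 | Leu (TTA; TTG, CTT, CTA; CTC, CTG) |
| 1, 2, 3 | Arg (AGA; AGG, CGT, CGA; CGC, CGG) |

Let $f_a(g)$ be the largest $\log\tau_c$ among the codons of $a$ with count $g$. If $a$ has two counts $g,g+1$ we call it *two-valued*, with *slope* $s_a=f_a(g+1)-f_a(g)$. If $a$ has three counts $g,g+1,g+2$, its slope and its *defect* are

$$s_a=\frac{f_a(g+2)-f_a(g)}2,\qquad \lambda_a=\frac{f_a(g)+f_a(g+2)}2-f_a(g+1).$$

**Definition 2.1.** A host is *concave* if $\lambda_{\rm Leu}\le0$ and $\lambda_{\rm Arg}\le 0$, that is,

$$\max\{\tau_{\rm TTG},\tau_{\rm CTT},\tau_{\rm CTA}\}^2\ \ge\ \tau_{\rm TTA}\max\{\tau_{\rm CTC},\tau_{\rm CTG}\},\tag{1}$$

$$\max\{\tau_{\rm AGG},\tau_{\rm CGT},\tau_{\rm CGA}\}^2\ \ge\ \tau_{\rm AGA}\max\{\tau_{\rm CGC},\tau_{\rm CGG}\}.\tag{2}$$

### 2.2. Three hosts

Only ratios between synonymous codons matter, so frequencies can be used in place of fitness numbers. Table 2 gives rounded frequencies attributed to the Codon Usage Database (Nakamura et al., 2000). We have not re-checked them against the database. Every statement on a named organism refers to the figures printed in this paper.

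**Table 2.** Frequency per thousand of the best codon for each GC count, in increasing order of count.

| Host | Frequencies |
|---|---|
| *E. coli* | Leu 13.8, 13.0, 51.1; Ala 20.7, 32.3; Gln 14.7, 29.4; Thr 9.1, 22.8 |
| Human | Leu 7.7, 13.2, 39.6; Ala 18.4, 27.7; Val 11.0, 28.1; Gln 12.3, 34.2 |
| Yeast | Leu 26.2, 27.2, 10.5; Arg 21.3, 9.2, 2.6; Glu 45.6, 19.2; Phe 26.1, 18.4 |

Yeast is concave. The other two hosts violate (1).

### 2.3. Codon optimization with GC windows

For a fixed host, CODON OPTIMIZATION with GC WINDOWS (COGC) is the following problem.

**Problem 2.2.**

*Given:* a protein $\pi$ of length $n$, a window length $\ell\le n$ and integers $L\le H$.

*Find:* an encoding $\sigma$ of $\pi$ such that:

i) any $\ell$ consecutive codons have total GC count between $L$ and $H$;

ii) $CAI(\sigma)$ is maximized.

In the *base-wise* version, (i) is imposed on any $3\ell$ consecutive bases. Problem 2.2 is solved in $O(3^\ell n)$ arithmetic operations by a DP that remembers the last $\ell-1$ counts.

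## 3. 0-1 linear programming formulation

Let $C_k$ be the set of codons of $\pi_k$. As in Arbib et al. (2020), the variable $x_k^c$ equals 1 when $c\in C_k$ is chosen at position $k$. The model is

$$\max\ \sum_{k=1}^n\sum_{c\in C_k}(\log\tau_c)\,x_k^c\tag{3}$$

$$\sum_{c\in C_k}x_k^c=1\qquad k=1,\dots,n\tag{4}$$

$$L\le\sum_{k=i+1}^{i+\ell}\ \sum_{c\in C_k}g(c)\,x_k^c\le H\qquad i=0,\dots,n-\ell\tag{5}$$

$$x_k^c\in\{0,1\}\qquad k=1,\dots,n;\ c\in C_k.\tag{6}$$

Its *relaxation* replaces (6) by $x\ge0$.

**Example 3.1.** Let $\pi$ be a single *Leucine*, with $\ell=L=H=1$. In *E. coli* the best encoding is TTG, with CAI $13.0/51.1\approx0.25$. The relaxation takes half of TTA and half of CTG, and returns $\sqrt{13.8/51.1}\approx0.52$. The same construction gives a gap for every non-concave host. □

The irrational coefficients in (3) cause no difficulty. Since the host is fixed, two distinct weights differ by at least $2^{-O(n)}$, so $O(n)$-bit approximations of the $\log\tau_c$ suffice for all the algorithms below. We round up for the middle-count codons of Leu and Arg and down for the others, which preserves (1), (2) and inequalities (7) below.

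## 4. Model features

### 4.1. Rounding the relaxation

The case $D=1$ of the next lemma is systematic sampling (Madow, 1949). The case $D=2$ is in the spirit of the rounding of unsplittable flows (Dinitz et al., 1999).

**Lemma 4.1.** *Let $D\in\{1,2\}$, and for $k=1,\dots,n$ let $d_k\in\{1,D\}$ and let $q_k\in[0,1]$ be rational. There is a random $z\in\{0,1\}^n$ with $\mathbb E z_k=q_k$ such that, always,*

$$\Big|\sum_{k=i+1}^j d_k(z_k-q_k)\Big|<D\qquad\text{for all } i<j.$$

*All its possible values occur in a list of at most $3n+1$ vectors that satisfy these inequalities, and the list can be computed in polynomial time.*

**Proof.** Take $u_0$ uniform in $[0,D)$. Set $z_k=1$ if and only if $(u_{k-1}\bmod d_k)+d_kq_k\ge d_k$, and let $u_k=u_{k-1}+d_k(q_k-z_k)$. The map $u_{k-1}\mapsto u_k$ rotates each interval $[md_k,(m+1)d_k)$ onto itself. Hence every $u_k$ is uniform in $[0,D)$, and $z_k=1$ with probability $q_k$. The sum in the statement equals $u_i-u_j$.

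Each step is a bijective piecewise translation with at most three cut points. Pulling these back to $u_0$ splits $[0,D)$ into at most $3n+1$ intervals on which $z$ is constant. □

**Theorem 4.2.** *The relaxation of (3)–(6) has an integer optimum in all feasible instances if and only if the host is concave. In that case COGC is solvable in polynomial time.*

**Proof.** Necessity is Example 3.1. For sufficiency, let $x$ be optimal for the relaxation and put $p_k=\sum_c g(c)x_k^c$. Position $k$ contributes at most $\hat f_k(p_k)$ to (3), where $\hat f_k$ is the upper concave envelope of $f_{\pi_k}$. Write $p_k=g_k+d_kq_k$, where $g_k$ and $g_k+d_k$ are counts at which $\hat f_k=f_{\pi_k}$ and between which $\hat f_k$ is linear. For Met and Trp take $d_k=1$ and $q_k=0$.

For a concave host all $d_k$ can be taken equal to 1. Apply Lemma 4.1 with $D=1$, and choose at position $k$ the best codon of count $g_k+d_kz_k$. The expected weight is $\sum_k\hat f_k(p_k)$, so some listed encoding has weight at least the value of $x$. Its window counts are integers that differ by less than 1 from those of $x$, and therefore lie in $[L,H]$. □

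**Theorem 4.3.** *For every host, given a feasible instance of COGC, one can find in polynomial time an encoding whose CAI is at least the optimum and whose window counts lie in $[L-1,H+1]$.*

**Proof.** Repeat the previous argument with $d_k\in\{1,2\}$ and $D=2$. Window counts now change by less than 2. □

### 4.2. Windows sliding by one base

**Proposition 4.4.** *Base-wise COGC is solvable in polynomial time if*

$$\begin{aligned}\tau_{\rm TTG}\max\{\tau_{\rm CTT},\tau_{\rm CTA}\}&\ge\tau_{\rm TTA}\max\{\tau_{\rm CTC},\tau_{\rm CTG}\},\\ \tau_{\rm AGG}\max\{\tau_{\rm CGT},\tau_{\rm CGA}\}&\ge\tau_{\rm AGA}\max\{\tau_{\rm CGC},\tau_{\rm CGG}\}.\end{aligned}\tag{7}$$

**Proof.** Write (5) for all windows of $3\ell$ bases and solve the relaxation. Each base gets a fractional GC indicator. Round these $3n$ numbers by Lemma 4.1 with $D=1$. Every interval sum is rounded up or down, so all windows remain feasible.

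For Leu and Arg the middle indicator is fixed, and all four values of the outer indicators $(a,b)$ are available. By (7), the best weight is an affine function of $(a,b)$ plus a nonpositive multiple of $ab$. If $a,b$ have means $p,q$, their sum is $p+q$ rounded up or down. Thus $\mathbb E[ab]=\max\{0,p+q-1\}$, the least value compatible with these means.

For *stop*, the last two indicators have sum at most 1 before rounding, hence also after, and the best weight is affine in them. For all other amino acids at most the third indicator varies. So the expected weight is at least the value of the relaxation. □

Yeast satisfies (7). Its best middle-count codons are TTG and AGG, while the two maxima on the left are 13.4 (CTA) and 6.4 (CGT).

## 5. Lower bounds

### 5.1. Programs and boards

All our reductions pass through a simple nondeterministic machine.

**Definition 5.1.** A *program* acts on registers $1,\dots,P$. At any time each register has a capacity 0, 1 or 2, and holds an integer between 0 and its capacity. All capacities are 0 at the beginning and at the end, and registers 1 and $P$ are never used. There are two kinds of instruction.

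- An *exchange at $j$* specifies new capacities for registers $j,j+1$ and an integer $b$. The two values are replaced by any values, within the new capacities, whose sum is the old sum plus $b$.
- A *test at $j$* applies to a register of capacity 2. It changes nothing, and it *fails* if the value is 1.

A *run* is a choice of values that complies with all exchanges. It is *clean* if no test fails. The program is *balanced* if the tested values have the same sum in all runs. □

In POSITIVE 1-IN-3-SAT one is given triples of Boolean variables, and asks for an assignment with exactly one true variable in each triple. The problem is NP-complete (Schaefer, 1978). The standard reduction from 3-SAT has linear size, so by sparsification (Impagliazzo et al., 2001) the ETH excludes algorithms with time $2^{o(N)}$ times a polynomial, where $N$ is the number of variables.

**Lemma 5.2.**

*(a) From an instance of POSITIVE 1-IN-3-SAT one can build in polynomial time a balanced program with $O(N)$ registers that has a clean run if and only if the instance is satisfiable.*

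*(b) For every $N$ there is a program of polynomial length with $O(N)$ registers whose clean runs are mapped, by a linear function of the register values, onto the set $\{(v_iv_j)_{i\le j}:v\in\{0,1\}^N\}$.*

The proof is in §7.1.

A *board* for a program is an array of *slots* $(r,j)$, with rows $r=0,\dots,R$ and columns $j=1,\dots,P$. The rows show the successive states of the registers, from the initial to the final one. Two consecutive rows either show the same state or are separated by one exchange. Each test is assigned its own *marked* slot, which shows the tested value.

Slots also carry amino acids. All marked slots carry one copy of the same amino acid $a^*\in\{\rm Leu,Arg\}$, with slope $s^*$ and defect $\lambda$. An unmarked slot of capacity $\kappa$ carries $\kappa$ copies of some two-valued amino acid.

Number the slots by $t=rP+j$, and let $s_t$ be the slope of the amino acid in slot $t$ (arbitrary if the capacity is 0). A *filling* is an integer vector $\xi$ with each $\xi_t$ between 0 and the capacity of slot $t$. Let $\varphi(\xi)$ be the number of marked slots with $\xi_t=1$, and put

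$$Y_t(\xi)=\xi_{t+1}+\dots+\xi_{t+P},\qquad t=0,\dots,RP.$$

Call $t=rP+i$, $0\le i<P$, a *checkpoint* unless rows $r$ and $r+1$ are separated by an exchange at $i$. Of any two consecutive indexes at least one is a checkpoint.

We have $Y_0=0$ and $Y_t-Y_{t-1}=\xi_{t+P}-\xi_t$. So the difference of $Y$ between consecutive checkpoints is the change of one register, or of the sum of two exchanged registers. It follows that runs are exactly the fillings for which $Y_t$ takes a prescribed value at every checkpoint.

These equations have the consecutive ones property, so one can find a run $e$, not necessarily clean, in polynomial time if there is any (Schrijver, 1986). If there is none, the formula in Lemma 5.2(a) is unsatisfiable and the reduction stops. Otherwise set

$$Z_t(\xi)=Y_t(\xi)-Y_t(e).$$

Then $\xi$ is a run if and only if $Z_t=0$ at all checkpoints. In that case $|Z_t|\le4$ for all $t$.

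**Lemma 5.3.** *Fix a rational $\beta\in(1/3,2/3)$. From a board with a run $e$ one can build in polynomial time a protein and a window length $\ell=\Theta(P)$ with the following properties, where $H=\lfloor3\beta\ell\rfloor$.*

*i) Each encoding determines a filling $\xi$, which is an affine function of $x$. Every filling occurs, and the best encoding with filling $\xi$ has weight*

$$W_0+\sum_ts_t(\xi_t-e_t)-\lambda\varphi(\xi),\tag{8}$$

*where $W_0$ does not depend on $\xi$.*

*ii) For each checkpoint $t$ there are two windows of $\ell$ codons whose GC counts, in every encoding, are $H+Z_t(\xi)$ and $H-56+Z_t(\xi)$.*

*iii) If $\xi$ is a run, any $3\ell$ consecutive bases have GC count in $[H-56,H]$.*

The proof is in §7.2.

### 5.2. Non-concave hosts

**Theorem 5.4.** *For every non-concave host, COGC and its base-wise version are NP-hard, even with $H-L=56$. Unless the ETH fails, neither can be solved in time $2^{o(\ell)}\mathrm{poly}(n)$.*

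**Proof.** Take the program of Lemma 5.2(a) and a board with one new row per instruction. Choose $a^*$ with $\lambda>0$, and put Lys in the unmarked slots. Apply Lemma 5.3 with $\beta=1/2$ and set $L=H-56$. By (ii) and (iii), in both versions an encoding is feasible if and only if its filling is a run.

The sum of each row is the same in all runs. So is the sum of the marked slots, because the program is balanced. Hence $\sum_ts_t(\xi_t-e_t)=0$ for every run, and (8) reduces to $W_0-\lambda\varphi(\xi)$. An optimal encoding therefore gives a clean run whenever one exists. Finally, $\ell=O(N)$ and $n$ is polynomial. □

Theorems 4.2 and 5.4 together classify all hosts for Problem 2.2. The polynomial side does not survive the addition of motifs, even though Arbib et al. (2020, Theorem 4.2) show that the cover inequalities of a single motif form a totally unimodular matrix.

**Corollary 5.5.** *If $s_{\rm Glu}<s_{\rm Phe}$, as in yeast, the conclusions of Theorem 5.4 hold for COGC with the EcoRI site GAATTC as the only forbidden motif, whether or not the host is concave.*

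**Proof.** In the previous proof, let each marked slot carry the pair Glu–Phe instead of $a^*$; §7.2 allows this. The protein then consists of Met, Trp, Lys, Glu and Phe. The base C can occur only in the codon TTC, so the motif appears exactly when a marked pair is encoded GAA TTC.

The remaining encodings of the pair are GAA TTT, GAG TTT and GAG TTC. They have consecutive GC counts, and their weights exceed the first by $0$, $s_{\rm Glu}$ and $s_{\rm Glu}+s_{\rm Phe}$. So the pair behaves as an amino acid with defect $(s_{\rm Phe}-s_{\rm Glu})/2>0$. □

### 5.3. A single upper bound

In Theorem 5.4 the two bounds jointly force the equations $Z_t=0$. With an upper bound alone we only get $Z_t\le0$, and equality must be enforced by an objective that we are not free to design.

We use the following case of Baker (1975, Theorem 3.1). *If $\gamma,\gamma'$ are logarithms of positive rationals and $\gamma/\gamma'$ is irrational, there is a constant $C$ such that $|q\gamma-p\gamma'|\ge B^{-C}$ for all $B\ge2$ and all integers $p,q$, not both zero, of absolute value at most $B$.*

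**Theorem 5.6.** *Suppose that Leu or Arg has defect $\lambda>0$ and slope $s^*$, and that three two-valued amino acids have slopes $s_1<s_2<s_3$ with*

$$|s^*-s_2|<s_3-s_1<s_2,\qquad \frac{s_3-s_2}{s_2-s_1}\notin\mathbb Q.\tag{9}$$

*Fix rationals $0\le\alpha<\beta$ with $1/3<\beta<2/3$. Then COGC and its base-wise version, restricted to $L=\lceil3\alpha\ell\rceil$ and $H=\lfloor3\beta\ell\rfloor$, are NP-hard, and cannot be solved in time $2^{o(\ell)}\mathrm{poly}(n)$ unless the ETH fails.*

**Proof.** Call the three amino acids $A_1,A_2,A_3$. In this proof $s_1,s_2,s_3$ always denote their slopes, and $s_t$ that of a slot. Put

$$\delta_+=s_3-s_2,\qquad\delta_-=s_2-s_1,\qquad\delta=\delta_++\delta_-,\qquad\Delta=s^*-s_2.$$

Take the program of Lemma 5.2(a), with $P$ registers and $Q$ instructions. Adding unused registers, we may assume that $\ell$ will be large enough to have $L\le H-56$. Choose $\varepsilon,\eta>0$, with polynomially bounded inverses, such that

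$$\varepsilon\le\min\{\delta_+,\delta_-,\lambda\},\qquad P\varepsilon\le s_2-\delta,\qquad 8QP\eta<\varepsilon.$$

*Multipliers.* We build the board row by row, together with a multiplier $y_{r,i}$ for each index $t=rP+i$. Row $r$ comes with the vector $(y_{r,1},\dots,y_{r,P-1})$. We start from $y_{0,i}=\varepsilon$ for all $i$, and for $r\ge1$ we set

$$y_{r,0}=s_2-\sum_{i\ge1}y_{r-1,i}.$$

The *price* $\theta$ of a slot is the total multiplier of the sums $Y_t$ that contain it. For $1\le r<R$,

$$\theta_{r,j}=\sum_{0\le i<j}y_{r,i}+\sum_{j\le i<P}y_{r-1,i}=s_2+\sum_{1\le i<j}(y_{r,i}-y_{r-1,i}).\tag{10}$$

Rows 0 and $R$ have capacity 0, so their prices are irrelevant. We use four kinds of row.

| Row | Change of the vector | Amino acids |
|---|---|---|
| *raise $i$* | $y_i$ increases by $\delta_+$ | $A_2$ in columns $\le i$, then $A_3$ |
| *lower $i$* | $y_i$ decreases by $\delta_-$ | $A_2$ in columns $\le i$, then $A_1$ |
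| *trim $i$* | $y_i$ changes by at most $\eta$ | $A_2$ everywhere |
| *test $j$* | $y_{j-1}$ gains $\Delta$, $y_j$ loses $\Delta$ | $a^*$ in column $j$, $A_2$ elsewhere |

By (10), the price of each slot equals its slope, except in trim rows, where they differ by at most $\eta$.

*Tuning.* Let $J=[\varepsilon,\varepsilon+\delta)$. We claim that a coordinate $y_i\in J$ can be brought to any target in $J$, without leaving $J$, by polynomially many raise and lower rows followed by one trim row.

Raise when $y_i<\varepsilon+\delta_-$, and lower otherwise. This is the rotation by $\delta_+$ of $J$, seen as a circle of length $\delta$. Let $B=\lceil\delta/\eta\rceil$. By Dirichlet's theorem there are integers $0\le p\le q\le B$, $q\ge1$, with $|q\delta_+-p\delta|\le\eta$. By (9) and Baker's theorem, this quantity is at least $B^{-C}$. Thus every $q$ steps move the point by the same stride, of length between $B^{-C}$ and $\eta$. Within $B\lceil\delta B^C\rceil$ steps the point visits a subinterval of $J$ of length $\eta$ that contains the target. One trim row completes the move, which proves the claim.

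If $\varepsilon$ and $\eta$ are chosen as logarithms of rationals, all the comparisons needed here reduce to comparisons of rationals of polynomial size.

*Instructions.* Before and after each instruction, $y_1=\dots=y_{P-1}=\varepsilon$.

- For an exchange at $i$, tune $y_i$ to $\delta_-$ and append a lower row, so that $y_i=0$. Place the exchange between this row and the next, which is a raise row. Then tune $y_i$ from $\delta_+$ back to $\varepsilon$.
- For a test at $j$, tune $y_j$ to $\varepsilon+|\Delta|$ if $\Delta\ge0$, and do so with $y_{j-1}$ otherwise. Append a test row, which swaps the values of these two coordinates. Then tune the larger one back to $\varepsilon$.

All starting values and targets lie in $J$. In each row at most one coordinate differs from $\varepsilon$, and it is smaller than $\varepsilon+\delta$. Hence $y_{r,0}\ge s_2-\delta-(P-1)\varepsilon\ge\varepsilon$. So the multiplier is at least $\varepsilon$ at every checkpoint, and is 0 at every other index. The board has polynomial size and $2Q$ trim rows.

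*Correctness.* Apply Lemma 5.3. By the definition of prices, $\sum_t\theta_t(\xi_t-e_t)=\sum_ty_tZ_t(\xi)$. Therefore (8) equals

$$W_0+\sum_{t\text{ checkpoint}}y_tZ_t(\xi)-\lambda\varphi(\xi)+E(\xi),\qquad |E(\xi)|\le 4QP\eta<\varepsilon/2,$$

where $E$ collects the errors in the trim rows.

By (iii), a clean run yields a feasible encoding, and the best one has weight greater than $W_0-\varepsilon/2$. By (ii), every feasible encoding has $Z_t\le0$ at all checkpoints. If its filling is not a clean run, then $Z_t\le-1$ at some checkpoint or $\varphi\ge1$, and its weight is less than $W_0-\varepsilon/2$. So an optimal encoding gives a clean run whenever one exists. As before, $\ell=O(N)$. □

Both non-concave hosts of Table 2 satisfy (9), with $a^*=$ Leu:

| Host | $A_1,A_2,A_3$ | $s_1$ | $s_2$ | $s_3$ | $s^*$ |
|---|---|---|---|---|---|
| *E. coli* | Ala, Gln, Thr | 0.445 | 0.693 | 0.918 | 0.655 |
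| Human | Ala, Val, Gln | 0.409 | 0.938 | 1.023 | 0.819 |

For irrationality, note that $\exp(s_3-s_2)$ and $\exp(s_2-s_1)$ are rationals greater than 1. The prime 7 for *E. coli*, and 41 for the human table, occurs in the factorization of the first but not of the second. Hence no positive power of one is a power of the other.

### 5.4. Ideal formulations

Theorem 4.2 concerns special objectives, and does not describe the convex hull of the solutions. Recall that the *extension complexity* of a polytope is the least number of inequalities in a linear system, possibly with extra variables, that projects onto it. It does not increase when one takes faces or affine images. Kaibel and Weltge (2015) proved that it is at least $1.5^N$ for the convex hull of the set in Lemma 5.2(b).

**Theorem 5.7.** *For every $N$ there is an instance with $L=0$, $\ell=O(N)$ and $n$ polynomial in $N$ for which the convex hull of the solutions of (4)–(6) has extension complexity at least $1.5^N$. The same holds base-wise.*

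**Proof.** Apply Lemma 5.3 to a board for the program of Lemma 5.2(b), with Leu in marked slots and Lys elsewhere. Consider the face on which the windows of count $H+Z_t$ attain the bound $H$, and all variables of TTG, CTT and CTA vanish. By (ii) and (iii), its vertices are exactly the encodings whose filling is a clean run. By (i) and Lemma 5.2(b), an affine image of this face is the polytope of Kaibel and Weltge. □

The path formulation of the DP in §2.3 has $O(3^\ell n)$ inequalities, so an exponent linear in $\ell$ is the right one for Problem 2.2.

## 6. Conclusion

With GC windows of whole codons, the gain of integer over dynamic programming is decided by two inequalities on the codon usage of the host. If they hold, one linear program and a rounding step replace an exponential DP. If either fails, no exact method avoids the exponential dependence on window length, unless the ETH is false. The reductions use the standard genetic code and a fixed table, but the proteins they produce are artificial. Their practical message lies in the contrast with Theorem 4.3: the whole difficulty is in the last base of each bound.

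Two questions remain open. One is the base-wise problem for concave hosts that violate (7). The other is the complexity of a single upper bound for non-concave hosts that do not satisfy (9).

## 7. Appendix: The two constructions

### 7.1. Proof of Lemma 5.2

An exchange with $b=0$ can move a value into an adjacent empty register. We can therefore bring empty registers wherever they are needed, and describe a state by the list of its nonempty registers.

A *bit* $v$ is a register of capacity 1 holding $v$. A *double* $\langle v\rangle$ is a register of capacity 2 holding $2v$, and is tested whenever it is written. Each of the integers 0, 1, 2, 3 is the sum of a bit and a double in exactly one way. So, in a clean run, the following exchanges act as shown:

| | Exchange | $b$ |
|---|---|---|
| (E1) | nothing $\to\langle v\rangle\langle1-v\rangle$, with $v$ arbitrary | $2$ |
| (E2) | $v\,\langle v'\rangle\leftrightarrow\langle v'\rangle\,v$ | $0$ |
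| (E3) | $\langle v\rangle\to v\ \ v$ | $0$ |
| (E4) | $v\to\langle v\rangle\ (1-v)$ | $1$ |

Both programs start by creating $\langle v_i\rangle\langle1-v_i\rangle$ for $i=1,\dots,N$ by (E1). They end by deleting these pairs with $b=-2$.

To *read* $v_i$, apply (E3) to $\langle v_i\rangle$ and then (E4) to the second bit. This gives $v_i\,\langle v_i\rangle\,(1-v_i)$. Using (E2), carry the first bit to the left of all doubles and the last bit to their right.

(a) For each triple, read its three variables. On the left, replace two adjacent bits by one bit with $b=0$. Then delete this bit and the third one with $b=-1$. These two steps are possible if and only if exactly one of the three variables equals 1.

In that case the three bits on the right have sum 2. Replace two of them by one bit with $b=-1$, and delete the remaining two with $b=-1$. Hence clean runs exist exactly for the satisfying assignments.

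(b) For each pair $i<j$, read $v_i$ and $v_j$. Exchange the two bits on the left for a double and a bit, with $b=0$. This double is $\langle v_iv_j\rangle$. Exchange the double and the bit back for two bits, and carry these to the right.

The four bits now on the right have sum 2. Merge them in pairs into two untested registers of capacity 2, and delete these with $b=-2$. Every $v\in\{0,1\}^N$ has a clean run, and each $2v_iv_j$ with $i\le j$ appears in a fixed register at a fixed time.

It remains to balance the programs. Replace each test of a register holding a value $m$ by the following steps.

1. Create on its right two registers of capacity 2 with $b=2$, and call their values $m'$ and $m''$.
2. Test the registers holding $m$ and $m'$.
3. Delete these two registers with $b=-2$.

In every run, clean or not, $m+m'=2=m'+m''$. So $m''=m$ takes the place of the original register, and the two tested values have sum 2. Both tests pass if and only if $m\ne1$. The programs use $2N+O(1)$ registers and have polynomial length. □

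### 7.2. Proof of Lemma 5.3

We use Met and Trp as fillers. Each has a single codon, with GC pattern 001 and 011 respectively. A filler word of length $m$ can thus be given any count between $m$ and $2m$.

*Cores.* Slot $t$ carries $m\le2$ amino acids. Write their total GC count as $\gamma_t+\xi_t$, where $\gamma_t$ is its least possible value. This defines the filling, and (i) follows from the definitions of slope and defect.

Since $0\le\gamma_t+e_t\le3m$, the number $12-\gamma_t-e_t$ lies between $8-m$ and $2(8-m)$. Append $8-m$ fillers with this total count. The result is the *core* $K_t$, which has 8 codons and count $12+\xi_t-e_t$.

*Spacers.* Let

$$X={\rm Met}^{28}\,{\rm Trp}^{56}\,{\rm Met}^{28},\qquad X'={\rm Trp}^{28}\,{\rm Met}^{56}\,{\rm Trp}^{28}.$$

Both words have 112 codons and count 168. The difference between the counts of their prefixes of equal length, measured in bases, stays in $[-28,28]$. It attains both ends of this interval at codon boundaries.

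Put $T=(R+1)P$ and $S_0=\dots=S_{P-1}=X$. For $t=0,\dots,RP$, let $S_{t+P}$ be the other one of the two words if $t$ is a checkpoint, and $S_{t+P}=S_t$ if it is not. The protein is

$$\pi=S_0\,K_1\,S_1\,K_2\cdots K_T\,S_T,$$

with a fixed filler word, the *pad*, inserted after $S_t$ whenever $P$ divides $t$. If the pad has length $n_0$ and count $g_0$, set

$$\ell=120P+n_0,\qquad H=180P+g_0+28.$$

The requirement $H=\lfloor3\beta\ell\rfloor$ determines $g_0=3\beta n_0+O(P)$. As $1<3\beta<2$, this lies in $[n_0,2n_0]$ when $n_0$ is a large enough constant multiple of $P$. So the pad exists and $\ell=\Theta(P)$.

*Windows.* The window that begins at the first base of $S_t$ contains $P$ spacers, one pad and the cores $K_{t+1},\dots,K_{t+P}$. Its count is $H-28+Z_t$. Now slide it to the right.

- While its start crosses $S_t$, its end crosses $S_{t+P}$. If $t$ is not a checkpoint, the count does not change. If $t$ is a checkpoint, the change stays in $[-28,28]$ and attains both extremes at codon boundaries. This proves (ii).
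- While its start crosses a pad, so does its end, and the count is $H-28+Z_t$.
- While its start crosses $K_{t+1}$, which has 24 bases, the count differs from $H-28+Z_t$ by at most 24.

In a run, $Z_t=0$ at checkpoints and $|Z_t|\le4$ everywhere. In all three cases the count is then within 28 of $H-28$, which proves (iii). □
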